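\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\back}{\mathit{back}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Fail}{\mathit{Failstate}}
\newcommand{\Conclude}{\mathit{Conclude}}
\newcommand{\Backtrack}{\mathit{Backtrack}}
\newcommand{\Propagate}{\mathit{Propagate}}
\newcommand{\Decide}{\mathit{Decide}}
\newcommand{\Cross}{\mathit{Cross}_{\cL\cR}}
\newcommand{\STT}{\mathit{STT}^{\cP_g,g}_{\cP_t,t}(\Pi)}

\title{A Short Correctness Proof for the Two-Layer Template\\ of Disjunctive Answer Set Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

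\begin{document}
\maketitle

\begin{abstract}
Solvers for disjunctive logic programs commonly combine two searches: one proposes candidate models and the other tests them. Brochenin, Lierler and Maratea described the backtracking solvers of this kind by a graph template. Their main theorem says that an approximating-pair and an ensuring-pair always instantiate the template to a correct solver. Its proof uses a lexicographic order on states and two entailment invariants, verified rule by rule. In this paper we give a short, self-contained proof that uses neither. We exclude a cycle by looking at its shortest record. We exclude a wrong answer, in either layer, by looking at the last record contained in an overlooked model. The statement is the original one, with two tacit provisos made explicit: propagation that rejects an assignment must offer a new literal, and the claim about terminal states excludes certain malformed states, all of them unreachable. We show that the statement is false without either proviso.
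\end{abstract}

\noindent\textbf{Keywords:} Answer Set Programming, Abstract Solvers, Backtracking

\section{Introduction}

In answer set programming, a search problem is written as a logic program and solved by computing a stable model of that program. For programs with disjunctive rules \citep{gl91}, even testing one candidate is co-NP-complete. Solvers such as \textsc{cmodels}, \textsc{gnt} and \textsc{dlv} therefore run one search to generate candidates and, for each candidate, a second search for evidence that it is not stable.

Searches of this kind can be specified by transition systems. \citet{not06} did so for the \textsc{dpll} procedure \citep{dll62}, and \citet{lie11} for non-disjunctive answer set solvers. \citet{blm15} introduced a two-layer graph template that covers the backtracking versions of the three solvers above. Their main result, Theorem~4 of that paper, establishes the correctness of every instance built from an approximating-pair and an ensuring-pair.

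Correctness proofs in this line of work rely on two devices. The first is a lexicographic order on states, which gives termination. The second is an invariant saying that each literal in the current record is entailed by the decisions up to that point. For the two-layer template, the order is nested, and there are two invariants, established together by an induction with a case analysis over the transition rules.

In this paper we prove the theorem without either device. We use one observation about strings: a prefix $Kl^\Delta$ ending in a decision can appear only in a step from $K$, and can disappear only in a step to $K\overline{l}$. By the first half, a cycle cannot have a shortest record. By the second half, a search that leaves a model through a wrong decision must come back to that model before it can fail, so there cannot be a last time at which it leaves. Each argument takes a few lines, mentions no program, and serves both layers.

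Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:template} recalls the template and states the theorem. It also spells out two provisos that the original statement needs, one on propagation offering new literals and one on unreachable malformed states. Section~\ref{sec:proofs} contains the proofs, which rely on no outside result. Section~\ref{sec:concl} compares them with earlier work.

\section{Preliminaries}\label{sec:prel}

The notions in this section and the next are those of \citet{blm15}, in slightly compressed notation.

\paragraph{Programs and Models.}
A \emph{literal} $l$ is an atom $a$ or its negation $\neg a$, and $\overline{l}$ is its complement. An \emph{assignment} to a set $X$ of atoms is a set of literals over $X$ that contains exactly one of $a$ and $\neg a$ for each $a\in X$. We write $M_{|X}$ for the set of literals of $M$ whose atoms lie in $X$.

A \emph{program} $\Pi$ is a finite set of rules $A\leftarrow B$, where $A$ is a finite set of atoms, read as a disjunction, and $B$ is a finite set of literals, read as a conjunction. It is \emph{non-disjunctive} if $|A|\le 1$ in every rule. Its atoms form the set $\atoms(\Pi)$. An assignment $M$ to $\atoms(\Pi)$ is
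\begin{enumerate}\itemsep0pt
\item a \emph{classical model} of $\Pi$ if $A\cap M\neq\emptyset$ for every rule with $B\subseteq M$;
\item a \emph{supported model} if, in addition, every atom $a\in M$ has a rule with $B\subseteq M$ and $A\cap M=\{a\}$;
\item a \emph{stable model} if the atoms in $M$ form a minimal set satisfying the reduct, which is obtained by keeping the rules whose negative literals all belong to $M$ and erasing those literals.
\end{enumerate}
Classical, supported and stable are the three \emph{types}, and a \emph{$w$-model} is a model of type $w$. The correctness proof uses only the fact that a $w$-model of $\Pi$ is an assignment to $\atoms(\Pi)$.

\paragraph{Records.}
A \emph{record} over $X$ is a string, without repetitions, of literals over $X$ and possibly the symbol $\bot$. Some of its literals may be marked as \emph{decisions}, written $l^\Delta$. A record with no marked literal is \emph{decision-free}. In expressions such as $l\in J$ and $J\subseteq M$, a record $J$ stands for the set of its entries with the marks ignored. When we speak of prefixes, the marks do count. A record is \emph{inconsistent} if it contains $\bot$ or two complementary literals. If $J$ contains a decision, we put
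\[
\back(J)=K\overline{l},\qquad\text{where } J=Kl^\Delta K' \text{ and } K' \text{ is decision-free.}
\]

\section{The Two-Layer Graph Template}\label{sec:template}

\paragraph{Template.}
A \emph{p-condition} $p$ maps a program $\Pi$ and a set $M$ of literals over $\atoms(\Pi)$ to a set $p(\Pi,M)$ of literals over $\atoms(\Pi)$. For a set $\cP$ of p-conditions, $\cP(\Pi,M)$ is the union of the sets $p(\Pi,M)$ with $p\in\cP$.

A \emph{generating function} $g$ maps each program $\Pi$ to a program with $\atoms(\Pi)\subseteq\atoms(g(\Pi))$. A set of literals \emph{covers} $\Pi$ if it mentions every atom of $\Pi$. A \emph{witness function} $t$ maps $\Pi$ and a consistent set $M$ covering $\Pi$ to a non-disjunctive program $t(\Pi,M)$.

\begin{definition}
Let $\Pi$ be a program, $\cP_g$ and $\cP_t$ sets of p-conditions, $g$ a generating function and $t$ a witness function. Let $X=\atoms(g(\Pi))$, and let $Y$ be the union of the sets $\atoms(t(\Pi,M))$ over all assignments $M$ to $X$. The nodes, or \emph{states}, of the graph $\STT$ are
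\[
(L,R)_\cL,\qquad (L,R)_\cR,\qquad \Ok(L),\qquad \Fail,
\]
where $L$ is a record over $X$ (the \emph{left record}) and $R$ is a record over $Y$ (the \emph{right record}). The edges are given by the rules in Figure~\ref{fig:rules}.
\end{definition}

A rule \emph{applies} to a state if it gives an edge out of that state. A state is \emph{terminal} if no rule applies to it, and \emph{reachable} if a path leads to it from the \emph{initial} state $(\emptyset,\emptyset)_\cL$.

\begin{figure}[t]
\small
\[
\begin{array}{llll}
\multicolumn{4}{l}{\text{Left-rules}}\\
\Conclude_\cL & (L,\emptyset)_\cL & \Longrightarrow \Fail & \text{if $L$ is inconsistent and decision-free}\\
\Backtrack_\cL & (L,\emptyset)_\cL & \Longrightarrow (\back(L),\emptyset)_\cL & \text{if $L$ is inconsistent and has a decision}\\
\Propagate_\cL & (L,\emptyset)_\cL & \Longrightarrow (Ll,\emptyset)_\cL & \text{if $l\in\cP_g(g(\Pi),L)$}\\
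\Decide_\cL & (L,\emptyset)_\cL & \Longrightarrow (Ll^\Delta,\emptyset)_\cL & \text{if $L$ is consistent, $l,\overline{l}\notin L$,}\\
&&&\quad\text{and $l$ is over $\atoms(g(\Pi))$}\\[4pt]
\multicolumn{4}{l}{\text{Right-rules}}\\
\Conclude_\cR & (L,R)_\cR & \Longrightarrow \Ok(L) & \text{if $R$ is inconsistent and decision-free}\\
\Backtrack_\cR & (L,R)_\cR & \Longrightarrow (L,\back(R))_\cR & \text{if $R$ is inconsistent and has a decision}\\
\Propagate_\cR & (L,R)_\cR & \Longrightarrow (L,Rl)_\cR & \text{if $l\in\cP_t(t(\Pi,L),R)$}\\
\Decide_\cR & (L,R)_\cR & \Longrightarrow (L,Rl^\Delta)_\cR & \text{if $R$ is consistent, $l,\overline{l}\notin R$,}\\
&&&\quad\text{and $l$ is over $\atoms(t(\Pi,L))$}\\[4pt]
\multicolumn{4}{l}{\text{Crossing-rules}}\\
\Cross & (L,\emptyset)_\cL & \Longrightarrow (L,\emptyset)_\cR & \text{if no left-rule applies}\\
\Conclude_{\cR\cL} & (L,R)_\cR & \Longrightarrow \Fail & \text{if no right-rule applies and $L$ is decision-free}\\
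\Backtrack_{\cR\cL} & (L,R)_\cR & \Longrightarrow (\back(L),\emptyset)_\cL & \text{if no right-rule applies and $L$ has a decision}
\end{array}
\]
\caption{The eleven rules of $\STT$.}\label{fig:rules}
\end{figure}

\paragraph{Approximating and Ensuring Pairs.}
Let $v$ and $w$ be types. Each of the following conditions is required for every program $\Pi$.
\begin{itemize}\itemsep2pt
\item A set $\cP$ of p-conditions is \emph{$v$-sound} if $\cP(\Pi,J)\subseteq M$ whenever $M$ is a $v$-model of $\Pi$ and $J\subseteq M$. It is \emph{$v$-complete} if the $v$-models of $\Pi$ are exactly the assignments $M$ to $\atoms(\Pi)$ with $\cP(\Pi,M)=\emptyset$. It is \emph{$v$-enforcing} if it is both.
\item A generating function $g$ is \emph{$v$-approximating} with respect to $w$ if the restrictions to $\atoms(\Pi)$ of the $v$-models of $g(\Pi)$ are $w$-models of $\Pi$ and include all its stable models.
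\item A witness function $t$ is \emph{$v$-ensuring} with respect to $w$ if the following holds for every consistent $M$ covering $\Pi$ such that $M_{|\atoms(\Pi)}$ is a $w$-model of $\Pi$: this restriction is stable exactly when $t(\Pi,M)$ has no $v$-model.
\end{itemize}
The pair $(\cP,g)$ is an \emph{approximating-pair} with respect to $w$ if, for some type $v$, the set $\cP$ is $v$-enforcing and $g$ is $v$-approximating with respect to $w$. An \emph{ensuring-pair} $(\cP,t)$ is defined in the same way, with $t$ being $v$-ensuring.

\paragraph{Two Tacit Provisos.}
The original proof takes two points for granted. Section~\ref{sec:needed} shows that the theorem fails without either of them.

First, $Ll$ is a record only if $l\notin L$, so the propagation rules presuppose that p-conditions return new literals. All four p-conditions of \citet{blm15} do so, and the proofs of their Propositions~5 and~6 infer that the returned set is empty whenever propagation does not apply. We adopt just the convention behind this inference. For $\cP=\cP_g$ and $\cP=\cP_t$, every program $\Pi$ and every assignment $M$ to $\atoms(\Pi)$,
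\begin{equation}\tag{N}\label{eq:new}
\text{if $\cP(\Pi,M)$ is non-empty, then it contains a literal outside $M$.}
\end{equation}

Second, the graph has some nodes for which the rules were not designed. Call a state \emph{malformed} if it is $(L,R)_\cL$ with $R\neq\emptyset$, or if one of its records has a prefix $Kl^\Delta$ with $\overline{l}\in K$. All other states are \emph{well-formed}. Malformed states must be left out of the claim about terminal states. The other claims, acyclicity included, concern the whole graph.

The four statements below express that the graph \emph{checks} the stable models of $\Pi$.

\begin{theorem}[Brochenin, Lierler and Maratea]\label{thm:main}
Let $\Pi$ be a program and $w$ a type. Let $(\cP_g,g)$ be an approximating-pair and $(\cP_t,t)$ an ensuring-pair with respect to $w$, under convention~\eqref{eq:new}. Then the following hold for $\STT$.
\begin{enumerate}\itemsep0pt
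\item The graph is finite and acyclic.
\item Every reachable state is well-formed, and every well-formed terminal state is $\Fail$ or has the form $\Ok(L)$.
\item If $\Ok(L)$ is reachable, then $L_{|\atoms(\Pi)}$ is a stable model of $\Pi$.
\item $\Fail$ is reachable if and only if $\Pi$ has no stable model.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Three Lemmas on Records}

A \emph{move} is a step between records of one of three kinds: a \emph{decision} $J\to Jl^\Delta$, a \emph{propagation} $J\to Jl$, or a \emph{backtrack} $J\to\back(J)$. Moves have no side conditions. A \emph{trace} is a finite sequence of records in which each record after the first is obtained from its predecessor by a move.

\begin{lemma}\label{lem:prefix}
Let $J\to J'$ be a move.
\begin{enumerate}\itemsep0pt
\item[(a)] If $Kl^\Delta$ is a prefix of $J'$ but not of $J$, then the move is the decision $K\to Kl^\Delta$.
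\item[(b)] If $Kl^\Delta$ is a prefix of $J$ but not of $J'$, then $J'=K\overline{l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every proper prefix of $J'$ is a prefix of $J$, so $J'=Kl^\Delta$. Only a decision produces a record whose last entry is marked.

(b) The move must be a backtrack. Reversing a decision to the right of $l^\Delta$ would keep the prefix, so the move reverses $l^\Delta$ itself.
\end{proof}

\begin{lemma}\label{lem:cycle}
No trace with at least one move ends where it began.
\end{lemma}

\begin{proof}
Suppose that one does, and rotate it so that it begins and ends at a shortest record. Its last move does not increase the length, so it is a backtrack $Kl^\Delta K'\to K\overline{l}$. The first record is then $K\overline{l}$, which lacks the prefix $Kl^\Delta$, so some move creates this prefix. By Lemma~\ref{lem:prefix}(a), the trace contains $K$, which is shorter than $K\overline{l}$. This is a contradiction.
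\end{proof}

Let $M$ be an assignment to a set of atoms. A trace of records over that set \emph{respects} $M$ if every move from a record contained in $M$ is either a decision or a propagation of a literal of $M$. Nothing is asked of moves from other records.

\begin{lemma}\label{lem:last}
If a trace from $\emptyset$ to a decision-free record $J$ respects $M$, then $J\subseteq M$.
\end{lemma}

\begin{proof}
Suppose that $J\not\subseteq M$. Since $\emptyset\subseteq M$, the trace has a last record $K$ contained in $M$. The next record is not contained in $M$, so the move from $K$ is a decision $K\to Kl^\Delta$ with $l\notin M$. Hence $K\overline{l}\subseteq M$. As $J$ is decision-free, a later move destroys the prefix $Kl^\Delta$. By Lemma~\ref{lem:prefix}(b), that move produces $K\overline{l}$, contrary to the choice of $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $w_1$ and $w_2$ be the types that play the role of $v$ for the pairs $(\cP_g,g)$ and $(\cP_t,t)$, respectively. Call $M$ a \emph{solution} if it is a $w_1$-model of $g(\Pi)$ and $t(\Pi,M)$ has no $w_2$-model. Then
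\begin{equation}\label{eq:sol}
\text{the stable models of $\Pi$ are exactly the restrictions of the solutions to $\atoms(\Pi)$.}
\end{equation}
Indeed, since $g$ is approximating, each $w_1$-model $M$ of $g(\Pi)$ restricts to a $w$-model of $\Pi$, and each stable model is such a restriction. Since $t$ is ensuring, the restriction of $M$ is stable exactly when $M$ is a solution.

Along a path, the left record changes only by moves. Its successive values therefore form a trace, the \emph{left trace} of the path.

\medskip\noindent\emph{Statement 1.}
The sets $X$ and $Y$ are finite and records have no repetitions, so the graph is finite. A cycle cannot contain $\Fail$ or $\Ok(L)$, and by Lemma~\ref{lem:cycle} its left trace has no move. Every edge into a state labelled $\cL$ moves the left record, so all states of the cycle are labelled $\cR$. Each of its edges then moves the right record, which contradicts Lemma~\ref{lem:cycle}.

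\medskip\noindent\emph{Statement 2.}
Every edge into a state labelled $\cL$ yields an empty right record. By Lemma~\ref{lem:prefix}(a), a prefix $Kl^\Delta$ is created only by a $\Decide$ rule, which requires $\overline{l}\notin K$. Hence reachable states are well-formed.

If a record $J$ of a well-formed state has a decision, then $\back(J)$ has no repetition and so is a record. Thus a well-formed state labelled $\cR$ admits a right-rule, $\Conclude_{\cR\cL}$ or $\Backtrack_{\cR\cL}$. One labelled $\cL$ admits a left-rule or $\Cross$. Neither is terminal.

\medskip\noindent\emph{Models at the crossings.}
For Statements 3 and 4 we need two facts about a reachable state $(L,R)_\cR$:
\begin{enumerate}\itemsep0pt
\item[(i)] $L$ is a $w_1$-model of $g(\Pi)$;
\item[(ii)] if no right-rule applies, then $R$ is a $w_2$-model of $t(\Pi,L)$.
\end{enumerate}
Take a path from the initial state to $(L,R)_\cR$. Only right-rules follow its last $\Cross$ edge, so that edge starts at $(L,\emptyset)_\cL$, and no left-rule applies there. The record $L$ is consistent, or $\Conclude_\cL$ or $\Backtrack_\cL$ would apply. It is an assignment to $X$, or $\Decide_\cL$ would apply. Finally $\cP_g(g(\Pi),L)=\emptyset$, or $\Propagate_\cL$ would apply by~\eqref{eq:new}. Now $w_1$-completeness gives~(i).

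In particular, $t(\Pi,L)$ is defined and its atoms lie in $Y$. The right records after that edge form a trace over $\atoms(t(\Pi,L))$ from $\emptyset$ to $R$, the \emph{right trace} of the path. The same three steps, applied to $R$ and the right-rules, give~(ii) by $w_2$-completeness.

\medskip\noindent\emph{Statement 3.}
A path from the initial state to $\Ok(L)$ takes its last edge from a state $(L,R)_\cR$ with $R$ inconsistent and decision-free. Suppose that $t(\Pi,L)$ has a $w_2$-model $M$. When the right record is contained in $M$, it is consistent, so $\Backtrack_\cR$ does not apply, and by $w_2$-soundness $\Propagate_\cR$ can only add a literal of $M$. Hence the right trace of the path to $(L,R)_\cR$ respects $M$. Lemma~\ref{lem:last} gives $R\subseteq M$, which is impossible since $R$ is inconsistent. So $t(\Pi,L)$ has no $w_2$-model. By~(i), $L$ is a solution, and by~\eqref{eq:sol} its restriction is stable.

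\medskip\noindent\emph{Statement 4.}
Suppose that $\Pi$ has no stable model. By Statement~1, some path from the initial state ends in a terminal state. By Statements~2 and~3, that state is $\Fail$.

Now suppose that $\Pi$ has a stable model, so that by~\eqref{eq:sol} there is a solution $M$. None of the rules
\[
\Conclude_\cL,\qquad \Backtrack_\cL,\qquad \Conclude_{\cR\cL},\qquad \Backtrack_{\cR\cL}
\]
applies to a reachable state whose left record $L$ is contained in $M$. The first two need $L$ to be inconsistent. If one of the last two applied, then $L$ would be an assignment to $X$ by~(i), hence equal to $M$, and (ii) would supply a $w_2$-model of $t(\Pi,M)$.

At such a state, moreover, $\Propagate_\cL$ can only add a literal of $M$, by $w_1$-soundness. Hence the left trace of every path from the initial state respects $M$. A path to $\Fail$ would end by applying $\Conclude_\cL$ or $\Conclude_{\cR\cL}$ with a decision-free left record $L$. But then $L\subseteq M$ by Lemma~\ref{lem:last}, so neither rule applies. \qed

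\subsection{Necessity of the Two Provisos}\label{sec:needed}

The following examples play no part in the proof above. They only justify our reading of the statement.

\paragraph{Malformed States.}
For $a\in Y$, no rule matches the state $(\emptyset,a)_\cL$, so it is terminal. For $a\in X$, the state $(a\,\neg a^\Delta,\emptyset)_\cR$ is terminal as well. No right-rule applies to it, because the right record is consistent and $t$ is undefined on the left one. The left record has a decision, which excludes $\Conclude_{\cR\cL}$, and backtracking would yield $a\,a$, which is not a record. Thus malformed states of both kinds can be terminal.

\paragraph{Convention (N).}
The program $\Pi_0=\{\leftarrow a;\ \leftarrow\neg a\}$ has no model of any type. Take any two pairs as in the theorem. Keep $\cP_t$, and redefine the other parameters at $\Pi_0$ alone by
\[
g(\Pi_0)=\Pi_0,\qquad t(\Pi_0,M)=\Pi_0,\qquad \cP_g(\Pi_0,M)=M.
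\]
The pairs remain approximating and ensuring, but $\cP_g$ violates~\eqref{eq:new}. In the graph for $\Pi_0$, no left-rule gives an edge out of the reachable state $(a^\Delta,\emptyset)_\cL$, so $\Cross$ applies. The proofs of Statement~1 and of~(ii) remain valid for the test that follows. Since $\Pi_0$ has no model, right-rules keep applying until $\Ok(a^\Delta)$ is reached, and Statement~3 fails. If one instead counted $\Propagate_\cL$ as applicable although it gives no edge, then $(a^\Delta,\emptyset)_\cL$ would be terminal, and Statement~2 would fail.

\section{Conclusions, Future and Related Work}\label{sec:concl}

We have derived the correctness of the two-layer template from two extremal choices: a shortest record on a cycle, and the last record contained in a model. The second choice accounts for most of the saving. An entailment invariant describes every literal of every reachable record, and each backtracking rule needs an argument that the reversed decision is entailed. Lemma~\ref{lem:last} asks only what happens while the record agrees with one fixed model, and in that situation no backtracking rule applies.

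The theorem concerns plain backtracking. For backjumping and learning in the disjunctive setting, see \citet{kam20}. We leave it to future work to see how far the present argument extends to those techniques.

\paragraph{Related work.}
The template, its hypotheses and the theorem are due to \citet{blm15}, who built on \citet{blm14}. Theirs is the only earlier proof of the theorem that we know. Our Lemma~\ref{lem:cycle} replaces the nested lexicographic order in their Lemma~4. Our Lemma~\ref{lem:last}, used once for each layer, replaces the two invariants of their Lemma~5, which is the longest part of that proof. The routine steps are theirs, and we have reproved them: the equivalence~\eqref{eq:sol} is their Proposition~4, facts (i) and (ii) correspond to their Propositions~5 and~6, and the treatment of terminal states follows their Lemma~6.

The method of an entailment invariant and a lexicographic order comes from \citet{not06}. \citet{lie11} applies it to non-disjunctive solvers. The machine-checked treatments of single-layer systems by \citet{mj11} and \citet{da26} likewise rest on invariants and well-founded orders.

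The intuition behind Lemma~\ref{lem:last}, following a fixed model down a search tree, is folklore for the recursive form of \textsc{dpll}. In that form, Lemma~\ref{lem:prefix}(b) says that the second recursive call follows the failure of the first. Our contribution is to turn this intuition into extremal arguments that work directly on paths of the transition system, with no tree to construct.

\end{document}
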